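\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Counting the Mistakes of Greedy Alignment:\\ A Short Proof of Bounded Temperature-Zero Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

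\begin{document}
\maketitle

\begin{abstract}
Greedy online RLHF alternates between fitting a reward model and sampling from its KL-regularized policy. \citet{kang2026} proved that the responses ranked first by these fits have bounded cumulative regret when the reward class is realizable, compact, continuous in the response, and has a uniform margin. We give a short, self-contained proof of this theorem, including its explicit bound. It rests on two observations. First, best responses are atoms of the reference policy. A wrong reward therefore pays a fixed excess loss on the slates where its best response meets the true one. Second, a single sum of exponential weights contracts in expectation at every round, yet is at least one whenever the fit is wrong. This bounds the number of wrong fits directly. The argument needs no identification of the reward function, no continuity of the regret or risk, and no uniform deviation bound. It also yields the exponential offline guarantee.
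\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) learns a reward from comparisons and tilts a reference policy toward responses with high reward. The greedy online version collects each new comparison from the current tilted policy, with no exploration bonus. \citet{wu2025} showed that greedy sampling has logarithmic KL-regularized regret. \citet{kang2026} then studied \emph{temperature-zero regret}, which scores only the response that the fitted reward ranks first. The main theorem of that paper (Theorem~4 there) bounds this regret by an explicit constant, uniformly over the horizon and the true reward.

Kang's proof, the only one we know of, passes through two statements that say more than the theorem needs. One is that zero excess loss determines the entire reward on the reference support. Together with continuity of the regret and risk in pairs of rewards, it gives a loss gap by compactness. The other is that the empirical loss concentrates around its predictable counterpart, on both sides and uniformly over the class. The theorem, however, concerns only how often the top response is wrong. \emph{Can these mistakes be counted directly?}

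\paragraph{Main contributions.}
We show that they can, in two steps.
\begin{itemize}[leftmargin=*]
\item \textbf{A loss gap from one comparison.}
Continuity and the margin force each best response to have positive reference probability. Two rewards with different best responses thus see those responses on the same slate with positive probability, and they order them oppositely. Pinsker's inequality on this event gives the loss gap (Lemma~\ref{lem:gap}).

\item \textbf{A mistake bound from one potential.}
We put exponential weights on finitely many wrong rewards. Every wrong fit makes one plus the total weight shrink by a fixed factor in expectation. This gives Kang's theorem with a smaller bound, and an exponential moment for the number of wrong fits (Theorem~\ref{thm:online}). The offline theorem follows from the same weights (Corollary~\ref{cor:offline}).
\end{itemize}

\begin{table}[ht]
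\centering
\caption{\textbf{Two proofs of bounded temperature-zero regret.} The constants $N$ and $c$, defined in Theorem~\ref{thm:online}, are the same in both columns.}
\smallskip
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.17\linewidth}p{0.45\linewidth}p{0.30\linewidth}@{}}
\toprule
& \citet{kang2026} & \textbf{This paper}\\
\midrule
Loss gap & Reward identification, extension to the whole support, continuity of regret and risk, minimization over pairs of rewards & Pinsker's inequality on one event\\
Wrong fits & Martingale tail bound, uniform deviation bound, truncated sum of tail probabilities & One-step decrease of a potential\\
Regret$/\Delta_{\max}$ & $\le1+\lceil c^{-1}\log(2N)\rceil+(e^c-1)^{-1}$ & $\le1+c^{-1}\log(1+N)$\\
\bottomrule
\end{tabular}
\end{table}

We keep Kang's observation that the class has finitely many best-response rules, the use of a finite net, and the policy density bound of \citet{wu2025}. All that we need from those papers is proved below. Apart from basic probability, the only result we quote is Pinsker's inequality.

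Section~\ref{sec:setup} describes the algorithms and Section~\ref{sec:analysis} states the results. Appendix~\ref{app:related} discusses earlier work, and Appendix~\ref{app:proofs} contains the complete proofs.

\section{Setup and greedy alignment}
\label{sec:setup}

We work in the model of \citet{kang2026}. Contexts in $\cX$ have law $d_0$, and responses lie in a separable metric space $\cA$. The reference policy $\pi_0$ is a probability kernel from $\cX$ to $\cA$, and $S_x$ denotes the support of $\pi_0(\cdot\mid x)$. By separability, the complement of $S_x$ is a countable union of null open sets, so $\pi_0(S_x\mid x)=1$.

\subsection{Reward fitting and KL-regularized alignment}

Fix $K\ge2$ and $\eta>0$. A measurable reward $R$, bounded on the reference support, defines a choice law on each slate $\mathbf a=(a_1,\dots,a_K)$ and a tilted policy:
\[
P_R(y\mid x,\mathbf a)=\frac{e^{R(x,a_y)}}{\sum_{k=1}^Ke^{R(x,a_k)}},
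\qquad
\pi_R(da\mid x)=\frac{e^{\eta R(x,a)}\,\pi_0(da\mid x)}{\int e^{\eta R(x,b)}\,\pi_0(db\mid x)}.
\]
The learner fits over the nonempty class $\cF=\{R_p:p\in\cP\}$ of possible true rewards. After $t\ge1$ observations it makes a measurable choice
\begin{equation}
\widehat R_t\in\argmin_{R\in\cF}\ \sum_{s=1}^t-\log P_R(Y_s\mid X_s,\mathbf A_s).
\label{eq:erm}
\end{equation}

\subsection{Greedy online and offline alignment}

Under truth $p$, and conditionally on the past, observation $t$ is drawn as
\[
X_t\sim d_0,\qquad
\mathbf A_t\sim\pi_t(\cdot\mid X_t)^{\otimes K},\qquad
Y_t\sim P_{R_p}(\cdot\mid X_t,\mathbf A_t).
\]
\emph{Greedy online RLHF} starts from $\widehat R_0=0$ and uses $\pi_t=\pi_{\widehat R_{t-1}}$. \emph{Offline RLHF} uses $\pi_t=\pi_0$ throughout, and we write $\widehat R_n^{\mathrm{off}}$ for its fit after $n$ observations.

\section{Temperature-zero regret analysis by counting mistakes}
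\label{sec:analysis}

\subsection{Temperature-zero regret}

As in \citet{kang2026}, each reward comes with a measurable selector $a_R(x)\in\argmax_{a\in S_x}R(x,a)$. The one-step and cumulative regrets are
\[
\cG_p(R)=\EE_{X\sim d_0}\bigl[R_p(X,a_{R_p}(X))-R_p(X,a_R(X))\bigr],
\qquad
\Regret_{0,p}(T)=\sum_{t=0}^{T-1}\EE_p\bigl[\cG_p(\widehat R_t)\bigr].
\]
We call $R\in\cF$ \emph{wrong} for $p$ if $\cG_p(R)>0$.

\subsection{Model class}

Write $\|R\|=\sup_x\sup_{a\in S_x}|R(x,a)|$. We assume Kang's two conditions.
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item\label{c1} \textbf{Compactness and continuity.} The class $\cF$ is compact in $\|\cdot\|$. For each $R\in\cF$ and $d_0$-almost every $x$, the function $R(x,\cdot)$ is continuous on $S_x$.
\item\label{c2} \textbf{Margin.} There is $\Delta>0$ such that, for each $R\in\cF$ and $d_0$-almost every $x$,
\[
R(x,a_R(x))-R(x,a)\ge\Delta\qquad\text{for all }a\in S_x\setminus\{a_R(x)\}.
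\]
\end{enumerate}
Kang also centers the rewards under $\pi_0$; our proof does not use this normalization. Set
\[
B=\sup_{R\in\cF}\|R\|,\qquad L=\log K+2B,\qquad \beta=e^{2\eta B}.
\]
Let $\Delta_{\max}\le2B$ be the supremum of $R(x,a_R(x))-R(x,a)$ over $R\in\cF$, $x\in\cX$ and $a\in S_x$. Let $\cN(r)$ be the least number of balls of radius $r$, centered in $\cF$, that cover $\cF$. These quantities are finite by \ref{c1}.

Let $\nu$ be the law of $(X,\mathbf A)$ when $X\sim d_0$ and $\mathbf A\sim\pi_0(\cdot\mid X)^{\otimes K}$. The population loss $\cL_p(R)$ is the mean of $-\log P_R(Y\mid X,\mathbf A)$ when $(X,\mathbf A)\sim\nu$ and $Y\sim P_{R_p}(\cdot\mid X,\mathbf A)$. Averaging over $Y$ first gives
\begin{equation}
\cL_p(R)-\cL_p(R_p)
=\int\KL\bigl(P_{R_p}(\cdot\mid x,\mathbf a)\,\big\|\,P_R(\cdot\mid x,\mathbf a)\bigr)\,d\nu .
\label{eq:kl}
\end{equation}

\subsection{Bounded cumulative regret in online RLHF}

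\begin{lemma}[Loss gap from one comparison]
\label{lem:gap}
Assume \ref{c1}--\ref{c2}, and put $\delta=(1-e^{-\Delta})/K$. There is $\mu>0$ such that, for every $p\in\cP$ and every $R$ that is wrong for $p$,
\[
\cG_p(R)\ge\Delta\mu
\qquad\text{and}\qquad
\cL_p(R)-\cL_p(R_p)\ge2\delta^2\mu .
\]
\end{lemma}

Call $\gamma_0>0$ a \emph{loss gap} if $\cL_p(R)-\cL_p(R_p)\ge\gamma_0$ for every $p$ and every $R$ that is wrong for $p$. The lemma shows that a loss gap exists.

\begin{theorem}[Bounded online regret]
\label{thm:online}
Assume \ref{c1}--\ref{c2}. Let $\gamma_0$ be any loss gap, and set
\[
\gamma=\beta^{-K}\gamma_0,\qquad N=\cN(\gamma/32),\qquad c=\frac{\gamma^2}{128L^2}.
\]
Under every truth $p$, the number $M=\#\{t\ge1:\cG_p(\widehat R_t)>0\}$ of wrong fits made by greedy online RLHF satisfies $\EE_p[e^{cM}]\le1+N$. Consequently,
\begin{equation}
\sup_{p\in\cP}\sup_{T\ge1}\Regret_{0,p}(T)
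\le\Delta_{\max}\left(1+\frac{\log(1+N)}{c}\right).
\label{eq:main}
\end{equation}
\end{theorem}

\paragraph{Comparison with the original statement.}
Theorem~4 of \citet{kang2026} is stated in terms of two positive constants. The first, $\varepsilon_0=\varepsilon_{\mathrm{iso}}^{\cP}$, is a lower bound on the nonzero values of $\cG_p$ on $\cF$. The second, $\gamma_{\cP,\varepsilon_0}$, is a lower bound on the excess loss when $\cG_p(R)\ge\varepsilon_0$. Lemma~\ref{lem:gap} proves that such constants exist. For any valid choice of them, $\gamma_{\cP,\varepsilon_0}$ is a loss gap. Taking it as $\gamma_0$ makes our $N$ and $c$ equal to Kang's $N_\gamma$ and $c_\gamma$. Since $1+N\le2N$, inequality \eqref{eq:main} implies the bound stated there,
\[
\Delta_{\max}\left(1+\left\lceil\frac{\log(2N)}{c}\right\rceil+\frac1{e^c-1}\right).
\]

\subsection{Logarithmic accuracy complexity in offline RLHF}

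\begin{corollary}[Exponential offline accuracy]
\label{cor:offline}
Assume \ref{c1}--\ref{c2}. For any loss gap $\gamma_0$, set $N_0=\cN(\gamma_0/32)$ and $c_0=\gamma_0^2/(128L^2)$. For all $n\ge1$,
\[
\sup_{p\in\cP}\EE_p\bigl[\cG_p(\widehat R_n^{\mathrm{off}})\bigr]\le\Delta_{\max}N_0\,e^{-2c_0n}.
\]
\end{corollary}

This implies the bound $2\Delta_{\max}N_0e^{-c_0n}$ of \citet[Theorem~5]{kang2026}, and with it the $O(\log(1/\epsilon))$ sample size for expected regret $\epsilon$.

\subsection{Sharper dependence on the loss gap}

The results above do not use the following refinement. It comes from changing one parameter in the same potential, and improves the factor $L^2/\gamma^2$ in the regret to $L/\gamma$, up to constants.

\begin{proposition}[A rate linear in the gap]
\label{prop:linear}
Theorem~\ref{thm:online} also holds with $c=\gamma/(8(L+2))$.
\end{proposition}

\section{Conclusion}

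Bounded temperature-zero regret has a direct explanation. A wrong best response keeps meeting the true one on sampled slates, so every wrong reward loses likelihood at a fixed expected rate. The learner can select a wrong reward only while its likelihood is at least that of the truth, and one potential counts how often this happens. As in the original theorem, the fit is exact and the margin is required of the whole fitted class.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system.

\begin{thebibliography}{99}

\bibitem[Chernoff(1952)]{chernoff1952}
H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics}, 23(4), 1952.

\bibitem[Cover and Thomas(2006)]{cover2006}
T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

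\bibitem[Gr\"unwald and Mehta(2020)]{grunwald2020}
P.~D. Gr\"unwald and N.~A. Mehta. Fast rates for general unbounded loss functions: From ERM to generalized Bayes. \emph{Journal of Machine Learning Research}, 21, 2020. arXiv:1605.00252.

\bibitem[Kang(2026a)]{kang2026}
E.~H. Kang. Demystifying the unreasonable effectiveness of greedy alignment methods. arXiv:2604.17207, 2026.

\bibitem[Kang(2026b)]{kang2026b}
E.~H. Kang. Personalized alignment revisited: The necessity and sufficiency of user diversity. arXiv:2605.09119, 2026.

\bibitem[Karajgikar et~al.(2026)]{karajgikar2026}
V.~S. Karajgikar, J.~S. Borrero, and C.~Vogiatzis. Minimum information for bounded regret: Greedy maximum-likelihood learning with deterministic feedback. arXiv:2612.30808, 2026.

\bibitem[Littlestone and Warmuth(1994)]{littlestone1994}
N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108(2), 1994.

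\bibitem[Slivkins et~al.(2025)]{slivkins2025}
A.~Slivkins, Y.~Xu, and S.~Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.

\bibitem[van Erven et~al.(2015)]{vanerven2015}
T.~van Erven, P.~D. Gr\"unwald, N.~A. Mehta, M.~D. Reid, and R.~C. Williamson. Fast rates in statistical and online learning. \emph{Journal of Machine Learning Research}, 16, 2015. arXiv:1507.02592.

\bibitem[Wald(1949)]{wald1949}
A.~Wald. Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics}, 20(4), 1949.

\bibitem[Wang et~al.(2026)]{wang2026}
Z.~Wang, H.~Hong, and H.~Wang. When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564, 2026.

\bibitem[Wu et~al.(2025)]{wu2025}
D.~Wu, C.~Shi, J.~Yang, and C.~Shen. Greedy sampling is provably efficient for RLHF. In \emph{Advances in Neural Information Processing Systems}, 2025. arXiv:2510.24700.

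\end{thebibliography}

\appendix

\section{Related works}
\label{app:related}

\paragraph{Greedy preference learning.}
\citet{wu2025} identified the bounded density ratio between tilted and reference policies as the reason greedy sampling explores. \citet{wang2026} use it to obtain KL-regularized regret bounds without an eluder dimension. The theorems reproved here are due to \citet{kang2026}, and \citet{kang2026b} applies the same criterion to personalized alignment. From \citet{kang2026} we take the finiteness of the set of selectors, the elementary bounds on the logit loss, and the $\beta^{-K}$ change of measure. The argument through atoms replaces that paper's identification and continuity lemmas.

\paragraph{Greedy learning under other feedback.}
\citet{slivkins2025} characterize the success of greedy play in structured bandits through self-identifiability. \citet{karajgikar2026} characterize bounded regret for greedy maximum likelihood in finite partial monitoring with deterministic feedback. Both ask whether a wrong decision generates evidence against itself. Here that evidence comes from slates containing both best responses.

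\paragraph{Likelihood ratios and mistake bounds.}
The tools in our potential argument are classical. Covering the wrong parameters by finitely many neighborhoods goes back to \citet{wald1949}, and the use of fractional powers of likelihood ratios to \citet{chernoff1952}. \citet[Appendix~E]{kang2026} uses the contraction of the square-root likelihood ratio for a separate result on finite classes of general preference models. Charging each mistake to a multiplicative drop in total weight is the method of \citet{littlestone1994}; our weights appear only in the analysis. The moment comparison in Proposition~\ref{prop:linear} is of the kind developed by \citet{vanerven2015} and \citet{grunwald2020}.

\section{Proofs for Section~\ref{sec:analysis}}
\label{app:proofs}

We use Pinsker's inequality: for probability vectors $u,v$, with natural logarithms, $\KL(u\|v)\ge\frac12\|u-v\|_1^2$ \citep[Lemma~11.6.1]{cover2006}.

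\subsection{The loss gap}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Say that $U,V\in\cF$ \emph{disagree} if $d_0\{a_U\ne a_V\}>0$. Consider the event
\[
E_{U,V}=\{A_1=a_U(X),\ A_2=a_V(X),\ A_1\ne A_2\}.
\]

\emph{The event has positive probability.}
Let $U\in\cF$. For almost every $x$, the set
\[
\{a\in S_x:U(x,a)>U(x,a_U(x))-\Delta\}
\]
is open in $S_x$ by \ref{c1} and equals $\{a_U(x)\}$ by \ref{c2}. Nonempty relatively open subsets of the support have positive mass, so $a_U(x)$ is an atom of $\pi_0(\cdot\mid x)$. Since $A_1$ and $A_2$ are independent given $X$, we get $\nu(E_{U,V})>0$ whenever $U,V$ disagree.

\emph{This probability is bounded below.}
If $U,V$ disagree, choose $x$ at which both margins hold and $a_U(x)\ne a_V(x)$. Adding the margins gives
\[
(U-V)(x,a_U(x))-(U-V)(x,a_V(x))\ge2\Delta,
\]
so $\|U-V\|\ge\Delta$. A compact class has no infinite $\Delta$-separated subset, so there are finitely many selectors up to $d_0$-null sets. Hence $\nu(E_{U,V})$ takes finitely many values. Let $\mu>0$ be its minimum over disagreeing pairs, or $\mu=1$ if there are none.

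\emph{On the event, the choice laws are far apart.}
Let $U=R_p$ and let $V$ be wrong for $p$. These rewards disagree, and \ref{c2} gives $\cG_p(V)\ge\Delta\,d_0\{a_U\ne a_V\}\ge\Delta\mu$. Write $u,v$ for their choice laws on the slate. Almost surely on $E_{U,V}$, the entry $u_1$ is the largest in $u$, so $u_1\ge1/K$; also $u_2\le e^{-\Delta}u_1$. Thus $u_1-u_2\ge\delta$, and symmetrically $v_2-v_1\ge\delta$. Adding these gives $\|u-v\|_1\ge2\delta$, so $\KL(u\|v)\ge2\delta^2$. Restricting the integral in \eqref{eq:kl} to $E_{U,V}$ completes the proof.
\end{proof}

\subsection{The online and offline results}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Fix $p$. We may assume that some reward is wrong, since otherwise $M=0$ and only $\widehat R_0$ can incur regret. Write $\EE_t$ for expectation given the history through round $t$, including $\widehat R_t$, and put
\[
D_t(R)=\log\frac{P_{R_p}(Y_t\mid X_t,\mathbf A_t)}{P_R(Y_t\mid X_t,\mathbf A_t)}.
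\]
Almost surely all slates lie in the reference support. On such slates $e^{-L}\le P_R\le1$ for $R\in\cF$, and replacing $R$ by $Q$ changes the numerator and the denominator of $P_R$ each by a factor of at most $e^{\|R-Q\|}$. So for all $R,Q\in\cF$,
\begin{equation}
|D_t(R)|\le L,\qquad |D_t(R)-D_t(Q)|\le2\|R-Q\|.
\label{eq:basic}
\end{equation}
Next, $d\pi_t/d\pi_0\ge e^{-\eta B}/e^{\eta B}=\beta^{-1}$, so the conditional law of $(X_t,\mathbf A_t)$ has density at least $\beta^{-K}$ with respect to $\nu$. Averaging $D_t(Q)$ over $Y_t$ gives the nonnegative integrand of \eqref{eq:kl}. Therefore
\begin{equation}
\EE_{t-1}[D_t(Q)]\ge\beta^{-K}\gamma_0=\gamma\qquad\text{for each fixed wrong }Q.
\label{eq:drift}
\end{equation}
In particular $\gamma\le L$.

Cover $\cF$ by $N$ balls of radius $\gamma/32$. Pick one wrong reward from each ball that contains one, and call the resulting deterministic set $\cC$. With $\lambda=\gamma/(16L^2)$, define the total weight
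\[
W_t=\sum_{Q\in\cC}\exp\Bigl(\lambda\sum_{s=1}^t\bigl(\gamma/8-D_s(Q)\bigr)\Bigr),
\qquad W_0=|\cC|\le N.
\]

\emph{A wrong fit forces $W_t\ge1$.}
Since $R_p\in\cF$, the fit \eqref{eq:erm} satisfies $\sum_{s\le t}D_s(\widehat R_t)\le0$. If it is wrong, it lies within $\gamma/16$ of some $Q\in\cC$. Then $\sum_{s\le t}D_s(Q)\le t\gamma/8$ by \eqref{eq:basic}, and this $Q$ contributes at least one to $W_t$.

\emph{The weight contracts.}
For $Q\in\cC$, the variable $Z=\gamma/8-D_{t+1}(Q)$ satisfies $\EE_t[Z]\le-\gamma/2$ and $|Z|\le2L\le1/\lambda$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\EE_t[e^{\lambda Z}]\le1-\lambda\gamma/2+4\lambda^2L^2=1-2c.
\]
Applying this to each term of $W_{t+1}$ gives
\begin{equation}
\EE_t[W_{t+1}]\le(1-2c)W_t.
\label{eq:contract}
\end{equation}

\emph{Counting the mistakes.}
Let $I_0=0$, and for $t\ge1$ let $I_t$ indicate that $\widehat R_t$ is wrong. As $I_t=1$ forces $W_t\ge1$, we always have $2W_t\ge I_t(1+W_t)$. So \eqref{eq:contract} gives
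\[
\EE_t[1+W_{t+1}]\le(1+W_t)(1-cI_t)\le(1+W_t)\,e^{-cI_t}.
\]
Multiply by $e^{c(I_0+\dots+I_t)}$, which is known at time $t$, and take expectations. By induction,
\[
\EE_p\bigl[(1+W_{t+1})\,e^{c(I_0+\dots+I_t)}\bigr]\le1+W_0\le1+N.
\]
Dropping $W_{t+1}\ge0$ and using monotone convergence yields $\EE_p[e^{cM}]\le1+N$. By Jensen's inequality, $\EE_p[M]\le c^{-1}\log(1+N)$. The initial reward and each wrong fit cost at most $\Delta_{\max}$, and the other fits cost nothing. This proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:offline}]
Fix $p$. If no reward is wrong, the regret is zero. Otherwise, since $\pi_t=\pi_0$, inequality \eqref{eq:drift} holds with $\gamma_0$ in place of $\gamma$. Build $W_t$ with this value. A wrong fit forces $W_n\ge1$, so \eqref{eq:contract} gives
\[
\EE_p\bigl[\cG_p(\widehat R_n^{\mathrm{off}})\bigr]\le\Delta_{\max}\EE_p[W_n]\le\Delta_{\max}N_0(1-2c_0)^n\le\Delta_{\max}N_0e^{-2c_0n}.\qedhere
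\]
\end{proof}

\subsection{The sharper rate}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Repeat the proof of Theorem~\ref{thm:online} with $\lambda=1/(L+2)$ and $c=\lambda\gamma/8$. Only \eqref{eq:contract} needs a new justification. Let $\varphi(z)=e^{-z}-1+z$. We claim that
\[
\varphi(\lambda z)\le\tfrac{\lambda}{2}\,\varphi(z)\qquad\text{for all }z\le L.
\]
For $z\le0$, the power series gives $\varphi(\lambda z)\le\lambda^2\varphi(z)$, and $\lambda\le1/2$. For $0\le z\le L$,
\[
\varphi(\lambda z)\le\frac{\lambda^2z^2}{2}\le\frac\lambda2\cdot\frac{z^2}{2+z}\le\frac\lambda2\,\varphi(z),
\]
where the last inequality is a rearrangement of $\tanh(z/2)\le z/2$.

Now let $D=D_{t+1}(Q)$ with $Q\in\cC$. The likelihood ratio $e^{-D}$ has conditional mean one, so $\EE_t[\varphi(D)]=\EE_t[D]$. By the claim and \eqref{eq:drift},
\[
\EE_t[e^{-\lambda D}]=1-\lambda\EE_t[D]+\EE_t[\varphi(\lambda D)]\le1-\tfrac\lambda2\EE_t[D]\le e^{-\lambda\gamma/2}.
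\]
Since $0<\lambda\gamma\le1$, it follows that $\EE_t[e^{\lambda(\gamma/8-D)}]\le e^{-3\lambda\gamma/8}\le1-\lambda\gamma/4=1-2c$. This gives \eqref{eq:contract}.
\end{proof}

\end{document}
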